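# Making Every Equilibrium Near-Optimal in Cooperative MARL with the Token Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative multi-agent reinforcement learning (MARL), gradient methods for decentralized policies can get stuck in suboptimal Nash equilibria. A common remedy, used by the Transformation And Distillation (TAD) framework, lets agents see each other's actions during training. We prove that this is unnecessary. Our transformation gives each agent two private random counts and overrides actions with probability at most $\varepsilon$. It uses no information about rewards or dynamics. Nevertheless, in every cooperative game, **every** Nash equilibrium of the transformed game is $\varepsilon$-optimal, and the guarantee extends to approximate equilibria with a polynomial loss. With $N$ joint actions, each agent receives $O(\log(N/\varepsilon))$ bits, which is optimal up to a constant factor. As a consequence, independent policy gradient finds a near-optimal policy of any multi-agent MDP with a full-support start distribution, from any initialization, in time polynomial in the size of the model. We also obtain guarantees for Dec-POMDPs, and for grid-like networks at a cost polynomial in the number of agents.

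## 1 Introduction

In cooperative MARL, several agents share a reward but must act separately. Most algorithms therefore train a product of individual policies by a gradient method. Ye et al. [21] showed that the product structure creates suboptimal local optima, whatever the parameterization. Their TAD framework avoids these optima by letting each agent condition on its predecessors' actions, and then distills the result into decentralized policies.

Later theory keeps this division. Independent policy gradient is guaranteed to reach a Nash equilibrium [7, 13], which may be far from optimal. Guarantees of global optimality for general tasks use action-dependent policies [3, 6, 8] or specially designed search rules. This leaves a basic question: must agents stop acting independently for the bad local optima to disappear?

We show that they need not. TAD gives agents more information about each other. We instead make them slightly uncertain about each other. Red and blue tokens are dealt at random, and each agent sees only how many of each it received. A few rare pairs of counts force an action. For every cooperative one-step game with rewards in $[0,1]$ and every product policy $\pi$ on these signals, we prove

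$$\text{optimal value}-\text{value of }\pi\;\le\;\varepsilon+\mathrm{poly}(N/\varepsilon)\cdot\text{Nash gap of }\pi$$

(Theorem 5.1). One token distribution works for all games with the same action sets. Global optimization thus reduces to finding *any* approximate equilibrium.

The design cannot be simplified much. Public signals, independent signals, and signals that force nothing all fail (Theorem 4.1). The signal length is optimal up to a constant factor (Theorem 4.2).

We then extend the guarantee to multi-agent MDPs (Theorem 5.2). There, independent policy gradient reaches a near-optimal policy without observing other agents' actions or using a centralized critic (Theorem 5.3). The signals can be removed after training (Theorem 5.4). Finally, we treat networks (Theorem 5.6) and Dec-POMDPs (Theorem 5.7), where the distillation stage of TAD can fail.

## 2 Related Work

**Independent and action-dependent policies.** Independent policy gradient finds approximate Nash equilibria of Markov potential games [7, 13]. Zhang et al. [24] identify bad equilibria of product policies as an obstacle to global convergence. They remove it by strong entropy regularization, which changes the objective. Action-dependent policies attain the original optimum through dense dependence [3, 6, 21] or dependence matched to a coordination graph [8]. Our policies have no action dependence.

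**Learning rules that find team optima.** Log-linear learning [4] and more elaborate decentralized rules [11, 23] select optimal behavior through their dynamics. The bad equilibria remain in the game. Our result removes them, so it applies to any method that finds equilibria or stationary points.

**Equilibrium selection by information.** The idea that rare committed types can determine everyone's behavior comes from the electronic mail game [17], global games [5], and robustness to incomplete information [10]. Ui [20] showed that *some* equilibrium stays near a unique potential maximizer when committed types are added. The closest results about *all* equilibria are for supermodular games [9, 14, 15], using perturbations built from the payoffs or limits of vanishing noise. Our argument compares a strategy profile with a shifted copy of itself. That idea appears in [9] and in the analysis of spatially coupled codes [22]. Our contribution is a single finite, reward-independent scheme of polynomial size, with an error bound for approximate equilibria of arbitrary cooperative games.

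## 3 Preliminaries

### 3.1 RL Models

There are $n\ge2$ agents with finite action sets $\mathcal A_i\supseteq\{1,2\}$. Write $\mathcal A=\prod_i\mathcal A_i$, $N=|\mathcal A|$, and $A=\max_i|\mathcal A_i|$. A *one-step game* is a shared payoff $q:\mathcal A\to[0,1]$.

A *multi-agent MDP* (MMDP) $\mathcal M$ has a finite state set $\mathcal S$ observed by all agents, transitions $P$, rewards $r(s,a)\in[0,1]$, and a discount $\gamma<1$. Let $H=1/(1-\gamma)$, and let $V^*$ be the optimal centralized value. As is standard for policy gradient [1], the start distribution $\mu$ satisfies $\mu_{\min}=\min_s\mu(s)>0$. In a *Dec-POMDP*, each agent sees only its own history of actions and observations.

### 3.2 Signal Schemes

**Definition 3.1.** A *signal scheme* consists of a finite set $Y$, a distribution of signal profiles $y\in Y^n$, and, for each agent, a set of *forcing* signals with a prescribed action for each. The other signals are *free*. The *forcing rate* is the probability that some agent receives a forcing signal.

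Agent $i$ sees only $y_i$. Its policy $\pi_i(\cdot\mid y_i)$ is arbitrary on free signals and plays the prescribed action on forcing signals. Given $y$, agents act independently. Define

$$J_q(\pi)=\mathbb E\,q(a),\qquad \mathrm{Gap}_q(\pi)=\sum_{i=1}^n\Big(\max_{\pi_i'}J_q(\pi_i',\pi_{-i})-J_q(\pi)\Big).$$

A Nash equilibrium is a policy with zero gap.

**Definition 3.2.** A scheme is *$(\varepsilon,C)$-selective* for $q$ if every policy $\pi$ satisfies

$$\max_a q(a)-J_q(\pi)\le\varepsilon+C\cdot\mathrm{Gap}_q(\pi).\tag{1}$$

## 4 Suboptimality under Simple or Short Signals

We first show that familiar kinds of randomization leave bad equilibria in place. Proofs are in Appendix A.

**Theorem 4.1.** *Suppose a scheme has forcing rate at most $1/3$ and that (a) it forces nothing, or (b) all agents receive the same signal, or (c) the signals are independent. Then some game has a Nash equilibrium that is suboptimal by at least $1/3$.*

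Case (b) includes a shared random seed, and case (c) includes $\varepsilon$-greedy exploration. A successful scheme also needs many signals.

**Theorem 4.2.**

*(a) If $|Y|\sum_i(|\mathcal A_i|-1)<N-1$, some game has a strict deterministic Nash equilibrium that is suboptimal by at least $1/3$.*

*(b) Let $\varepsilon\le1/4$. If the forcing rate is at most $\varepsilon$ and every Nash equilibrium of every game is $\varepsilon$-optimal, then $|Y|\ge1/(40\varepsilon)$.*

For action sets of equal size, the two parts together give $\log|Y|\ge\Omega(\log(N/\varepsilon))-O(1)$.

## 5 Token Transformation Framework

### 5.1 Tokens on One-Step Games

For an integer $K\ge4n$, define the *token distribution* $\mathcal D_K$ on $\{0,\dots,K-1\}^n$ by

$$\mathcal D_K(k)\propto w(k)=\frac{(|k|+1)!}{n^{|k|}\prod_i k_i!},\qquad |k|=\sum_i k_i.$$

To sample it, draw $j<nK$ with probability proportional to $j+1$. Deal $j$ tokens to uniformly random agents, and start again if anyone receives $K$ or more.

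> **Algorithm 1: The Token Scheme**
>
> **Input:** the action sets and $\varepsilon\in(0,1)$.
>
> 1. Set $M=\lceil1600nN/\varepsilon\rceil$, $W=M\lceil2208n^3/\varepsilon\rceil$, $L=W^2$, and $K=W^6$.
> 2. Divide the top $NK/M$ values of $\{0,\dots,K-1\}$ into intervals $I_u$ of length $K/M$, one for each joint action $u\in\mathcal A$.
> 3. Let $B$ be the top $L/M$ values of $\{0,\dots,L-1\}$.
> 4. Independently draw red counts $k\sim\mathcal D_K$ and blue counts $l\sim\mathcal D_L$. Send $y_i=(k_i,l_i)$ to agent $i$.
> 5. If $k_i\in I_u$ and $l_i\in B$, force agent $i$ to play $u_i$.

**Theorem 5.1 (Main theorem).** *The token scheme has forcing rate at most $\varepsilon$ and $|Y|=W^8$, where $W=O(n^4N/\varepsilon^2)$. It is $(\varepsilon,2W^6)$-selective for every game $q:\mathcal A\to[0,1]$.*

Since $n\le\log_2N$, a signal has $O(\log(N/\varepsilon))$ bits, matching Theorem 4.2. The gap involves only unilateral payoff differences, so the theorem also applies to the potential of any exact potential game.

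The proof is in Appendices B.1 and B.2. For intuition, use one color, deal $j<R$ tokens with weight $j+1$, and suppose that high counts force an optimal joint action. Let $h(j)$ be the expected regret when $j$ tokens are dealt. Any agent can pretend to hold one more token. Having a uniformly random agent do so is *exactly* the same as dealing one more token. At an equilibrium nobody gains by pretending, so

$$0\ge\sum_{j<R}(j+1)\big(h(j)-h(j+1)\big)=\sum_{j<R}h(j)-R\,h(R).$$

Forcing makes $h(R)$ small, so the average regret is small too. The payoffs for miscoordination play no role.

The difficulty is that the optimal joint action is unknown. One color for each candidate would need exponentially many signals in $N$. We use two colors on very different scales. The blue tokens make the agents play well whenever their red counts lie in the optimal action's interval. The red tokens then spread this behavior to almost all signals. Forcing in the other $N-1$ intervals is too rare to block the spread.

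### 5.2 Tokens on MMDP

**The transformation stage.** The transformed task $\Lambda(\mathcal M)$ draws fresh signals at every step. Agents use stationary policies $\pi_i(\cdot\mid s,y_i)$, and the set $\Pi$ of joint policies is a product of simplices. Write $V^\pi(s)$ and $Q^\pi(s,a)$ for values averaged over the signals, and let $\mathcal J(\pi)=\mathbb E_{s\sim\mu}V^\pi(s)$. Define the Nash gap and the stationarity gap by

$$\mathrm{Gap}(\pi)=\sum_i\Big(\max_{\pi_i'}\mathcal J(\pi_i',\pi_{-i})-\mathcal J(\pi)\Big),\qquad \mathrm{Stat}(\pi)=\max_{\pi'\in\Pi}\langle\nabla\mathcal J(\pi),\pi'-\pi\rangle.$$

The results of this subsection hold for any scheme that is $(\varepsilon,C)$-selective for all games $Q^\pi(s,\cdot)/H$. By Theorem 5.1, the token scheme qualifies on every MMDP, with $C=2W^6$.

**Theorem 5.2.** *Every policy $\pi$ on $\Lambda(\mathcal M)$ satisfies*

$$\|V^*-V^\pi\|_\infty\le H^2\varepsilon+\frac{HC}{\mu_{\min}}\min\{\mathrm{Gap}(\pi),\mathrm{Stat}(\pi)\}.$$

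In particular, every Nash equilibrium and every stationary point is $H^2\varepsilon$-optimal.

Now run ordinary projected policy gradient:

$$\pi^{t+1}=\mathrm{Proj}_\Pi(\pi^t+\hat g^t/\beta),\qquad\beta=2nAH^3.\tag{2}$$

The update separates across agents. Each agent estimates its part of $\hat g^t$ from $m$ episodes, using only states, team rewards, and its own signals and actions (Appendix B.4).

**Theorem 5.3.** *From any initialization,*

$$\frac1T\sum_{t=1}^T\mathbb E\|V^*-V^{\pi^t}\|_\infty\le H^2\varepsilon+\frac{10nACH^3\sqrt{|\mathcal S||Y|}}{\mu_{\min}}\Big(\frac1{\sqrt T}+\frac1{\sqrt m}\Big).$$

*With exact gradients, the term in $m$ is absent.*

**The distillation stage.** Independently for each state $s$, draw one signal profile. Each agent samples an action from $\pi_i(\cdot\mid s,y_i)$ and stores it as $\eta_i(s)$. The resulting policy $\eta$ is deterministic and decentralized, and it uses no signals.

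**Theorem 5.4.** *For every state $s$, $\;\mathbb E[V^*(s)-V^\eta(s)]\le H^2\|V^*-V^\pi\|_\infty$.*

Given a target $\xi\in(0,1)$, take $\varepsilon=\xi/(2H^4)$ and distill a uniformly random iterate. This gives a policy on $\mathcal M$ with expected suboptimality at most $\xi$, using $\mathrm{poly}(N,|\mathcal S|,H,1/\mu_{\min},1/\xi)$ samples and time. Polynomial dependence on $N$ is unavoidable, since finding a single rewarded joint action takes $\Omega(N)$ samples.

The transformation also helps additive value decomposition [19]. Call $\pi$ *$\xi$-greedy* for tables $Q_i(s,y_i,a_i)$ if, on each free signal, $\pi_i$ has full support and puts mass at least $1-\xi$ on the maximizers of $Q_i$.

**Corollary 5.5.** *Suppose $\pi$ is $\xi$-greedy for $(Q_i)$. Suppose also that $(Q_i)$ is a stationary point of the loss $\mathbb E\big[(\sum_iQ_i(s,y_i,a_i)-Q^\pi(s,a))^2\big]$, with the data distribution of $\pi$ held fixed. Then $\|V^*-V^\pi\|_\infty\le H^2(\varepsilon+Cn\xi)$.*

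### 5.3 Tokens on Networks

Structure can remove the exponential dependence on $n$. Call an MMDP *edge-decomposable* over a graph on the agents, with edge set $\mathcal E$, if

$$r(s,a)=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}r_{ij}(s,a_i,a_j),\qquad P(\cdot\mid s,a)=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}P_{ij}(\cdot\mid s,a_i,a_j),$$

where $r_{ij}\in[0,1]$ and each $P_{ij}$ is a transition kernel.

**Theorem 5.6.** *Partition the agents into blocks of size at most $\kappa$, cutting a fraction $\rho$ of the edges. Run an independent token scheme in each block. On every edge-decomposable MMDP, Theorems 5.2 and 5.3 hold with $2\varepsilon+2\rho$ in place of $\varepsilon$, and with $|Y|,C\le\mathrm{poly}(A^\kappa/\varepsilon)$.*

On a square grid one can take $\kappa=O(\rho^{-2})$. For fixed accuracy, $H$, and $A$, the signal length is then independent of $n$, and the learning cost is polynomial in $n$.

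### 5.4 Extending Tokens to Dec-POMDP

Under partial observability, seeing actions during training can leak information that is missing at execution. For example, let agent 1 observe a fair bit $x$ and let agent 2 observe nothing. The reward is $1$ if both play $x$, $0.9$ if both play a third action, and $0$ otherwise. With agent 1 moving first, the optimal sequential policy earns $1$ by copying. Its behavior-cloned version earns $1/2$, although $0.9$ is attainable.

Tokens leak nothing about the task. Consider a finite Dec-POMDP with a finite horizon and total reward in $[0,1]$. Let $\mathcal A_i$ be the set of deterministic history-dependent policies of agent $i$, and deal tokens once per episode. For each free signal, an agent chooses a distribution on $\mathcal A_i$. By Kuhn's theorem [12], this is equivalent to choosing a stochastic history-dependent policy.

**Theorem 5.7.** *In the transformed Dec-POMDP, every policy with Nash gap $g$ is within $\varepsilon+2W^6g$ of the best decentralized policy of the original task. Policy gradient on the distributions over $\mathcal A_i$ satisfies Theorem 5.3 with $|\mathcal S|=H=\mu_{\min}=1$. Drawing the signals and policies once gives a deterministic decentralized policy with the same expected value.*

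Here $N$ is doubly exponential in the horizon. A cost of this order is expected, since the planning problem is NEXP-complete [2].

## 6 Conclusion

Bad local optima are not an unavoidable cost of independent action. A fixed pattern of private signals, with rare forced actions, makes every equilibrium of every cooperative game near-optimal. The required signal length is $\Theta(\log(N/\varepsilon))$ bits. After this transformation, a guarantee of convergence to equilibrium is also a guarantee of near-optimality.

## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

[2] D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.*, 2002.

[3] D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. *IEEE/CAA J. Autom. Sinica*, 2021.

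[4] L. Blume. The statistical mechanics of strategic interaction. *Games Econ. Behav.*, 1993.

[5] H. Carlsson, E. van Damme. Global games and equilibrium selection. *Econometrica*, 1993.

[6] D. Chen, Q. Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. arXiv:2306.01920, 2023.

[7] D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. *ICML*, 2022.

[8] J. Ding, J. Tang, G. Jing. Action dependency graphs for globally optimal coordinated reinforcement learning. arXiv:2506.00797, 2025.

[9] D. Frankel, S. Morris, A. Pauzner. Equilibrium selection in global games with strategic complementarities. *J. Econ. Theory*, 2003.

[10] A. Kajii, S. Morris. The robustness of equilibria to incomplete information. *Econometrica*, 1997.

[11] S. T. Kiremitci, A. S. Donmez, M. O. Sayin. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830, 2026.

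[12] H. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[13] S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.

[14] S. Morris, D. Oyama, S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 2024.

[15] D. Oyama, S. Takahashi. Generalized belief operator and robustness in binary-action supermodular games. *Econometrica*, 2020.

[16] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[17] A. Rubinstein. The electronic mail game. *Amer. Econ. Rev.*, 1989.

[18] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[19] P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. *AAMAS*, 2018.

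[20] T. Ui. Robust equilibria of potential games. *Econometrica*, 2001.

[21] J. Ye, C. Li, Y. Dou, J. Wang, G. Yang, C. Zhang. Towards global optimality in cooperative MARL with the Transformation And Distillation framework. arXiv:2207.11143, 2022.

[22] A. Yedla, Y.-Y. Jian, P. Nguyen, H. Pfister. A simple proof of Maxwell saturation for coupled scalar recursions. *IEEE Trans. Inf. Theory*, 2014.

[23] B. Yongacoglu, G. Arslan, S. Yüksel. Decentralized learning for optimality in stochastic dynamic teams and games with local control and global state information. *IEEE Trans. Autom. Control*, 2022.

[24] Y. Zhang, Y. Murthy, L. Shi, A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

## Appendix A: Omitted Proofs in Section 4

For $v\in(0,1)$, let $q_v$ pay $1$ if agents 1 and 2 both play action 1, pay $v$ if neither does, and pay $0$ otherwise.

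### A.1 Proof of Theorem 4.1

Use $q_{1/2}$. In cases (a) and (c), play action 2 on every free signal. Given a free signal, agent 1 or 2 expects its partner to play action 1 with probability at most $1/3$. Action 1 therefore earns at most $1/3$, and action 2 earns at least $1/3$. So this is an equilibrium.

In case (b), let everyone play action 2 on signals that force nobody. On other signals, play a maximizer of $q_{1/2}$ subject to the forced actions. This is also an equilibrium.

In each case the payoff is $1/2$ whenever nobody is forced, so the value is at most $2/3$. ∎

### A.2 Proof of Theorem 4.2

**(a)** We use a dimension count, similar to those for calibrated losses [16]. Let $\pi$ play action 1 on every free signal. Impose on $h\in\mathbb R^{\mathcal A}$ the condition $J_h(\pi)=0$. For every agent $i$, free signal $z$, and action $b\ne1$, also impose

$$\mathbb E\big[\mathbf 1\{y_i=z\}\big(h(b,a_{-i})-h(1,a_{-i})\big)\big]=0.$$

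These are fewer than $N$ homogeneous linear equations. Hence they have a solution with $\max h=\|h\|_\infty=1$.

Let $f(a)$ be the fraction of agents playing action 1, and put $q=\frac19f+\frac49(1+h)\in[0,1]$. On any free signal of positive probability, deviating lowers the conditional payoff by $1/(9n)$. So $\pi$ is a strict equilibrium. But $J_q(\pi)\le5/9$ and $\max q\ge8/9$.

**(b)** Use $q_{1-2\varepsilon}$, and start with action 2 on every free signal. Repeatedly switch a free signal of agent 1 or 2 to action 1 whenever this strictly increases the payoff. A switched signal remains a best response, because the partner's set of signals playing action 1 only grows. The process therefore stops at an equilibrium after at most $2|Y|$ switches.

Let $p_2$ be the probability that both agents play action 1, and $p_1$ the probability that exactly one does. Initially $p_1+p_2\le\varepsilon$.

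At a switch, let $x$ be the probability that the switched signal occurs and the partner plays action 1. Let $x'$ be the probability that it occurs and the partner does not. Then $x\le p_1$ and $x>(1-2\varepsilon)x'$. The switch raises $p_2$ by $x$ and changes $p_1$ by $x'-x\le4\varepsilon x$.

The increments $x$ sum to at most 1, so $p_1\le5\varepsilon$ throughout. At the end, therefore, $p_2\le\varepsilon+10\varepsilon|Y|$. The final value is at most $1-2\varepsilon(1-p_2)$, so $\varepsilon$-optimality requires $p_2\ge1/2$. Thus $10\varepsilon|Y|\ge1/4$. ∎

## Appendix B: Omitted Proofs in Section 5

### B.1 Some Lemmas for the Token Distribution

Say that an interval $I$ *splits* $k$ if it contains some but not all of the coordinates of $k$. Put $\sigma_K=46\sqrt{n/K}$.

**Lemma B.1.** *Let $K\ge4n$ and $k\sim\mathcal D_K$. For every agent $i$, value $c$, and interval $I$,*

$$\Pr(k_i=c)\le16/K,\qquad \Pr(I\text{ splits }k)\le\sigma_K.$$

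*Proof.* Deal tokens forever to uniformly random agents, and let $X(j)$ be the count vector after $j$ tokens. Then $w(k)=(|k|+1)\Pr(X(|k|)=k)$.

For $j\le nK/2$, each $X_i(j)$ has mean and variance at most $K/2$. Chebyshev's inequality gives $\Pr(\max_iX_i(j)\ge K)\le2n/K\le1/2$. The normalizing constant of $w$ is therefore at least

$$\frac12\sum_{0\le j\le nK/2}(j+1)\ge\frac{n^2K^2}{16}.$$

Since $|k|+1\le nK$ on the support, every set $Z$ of count vectors satisfies

$$\Pr(k\in Z)\le\frac{16}{nK}\,\mathbb E\,\#\{j:X(j)\in Z\}.\tag{3}$$

The process $X_i$ stays at $c$ for $n$ steps in expectation, which gives the first bound.

For $1\le c<K$, let $T_i$ be the time at which agent $i$ receives its $c$-th token. It has mean $cn$ and variance $cn(n-1)\le Kn^2$. The number of $j$ with $\min_iX_i(j)<c\le\max_iX_i(j)$ equals $\max_iT_i-\min_iT_i$. Its square is at most $2\sum_i(T_i-cn)^2$, so its expectation is at most $\sqrt{2Kn^3}$. By (3),

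$$\Pr(\min_ik_i<c\le\max_ik_i)\le16\sqrt{2n/K}\le\sigma_K/2.$$

If $I$ splits $k$, this event occurs at one of the two ends of $I$. ∎

For $F:\{0,\dots,K-1\}^n\to[0,1]$ and $c\le K-1$, define

$$\Delta_c(F)=\sum_{i=1}^n\mathbb E\big[\mathbf 1\{k_i<c\}\big(F(k)-F(k+e_i)\big)\big],$$

where $e_i$ is the $i$-th unit vector. When $F$ is a regret, this is the total gain from pretending to hold one more token at counts below $c$. The next lemma says that if these gains are small, then low regret on one interval near the top implies low regret overall.

**Lemma B.2 (Token inequality).** *Let $K\ge4n$, and let $I$ be an interval of $K/M$ values contained in the top $\theta K$ values. Then*

$$\mathbb EF\le16\theta+nM\Big(\mathbb E\big[F\,\mathbf 1\{k\in I^n\}\big]+\sigma_K\Big)+K\max_{c\in I}\Delta_c(F).$$

*Proof.* For $k_i\ge1$ we have $w(k-e_i)=w(k)\,nk_i/(|k|+1)$. Let $S=\{i:k_i\le c\}$. Changing variables in the terms $F(k+e_i)$ gives

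$$\Delta_c(F)=\mathbb E\Big[F(k)\Big(|S|-\frac{n\sum_{i\in S}k_i}{|k|+1}-\#\{i:k_i=c\}\Big)\Big].$$

The set $S$ indexes the smallest coordinates of $k$, so $n\sum_{i\in S}k_i\le|S||k|$. Hence

$$|S|-\frac{n\sum_{i\in S}k_i}{|k|+1}\ge\frac{|S|}{|k|+1}\ge\frac{|S|}{nK}.$$

Since $F\ge0$, it follows that

$$\mathbb E\big[F\,|S|/n\big]\le K\Delta_c(F)+K\,\mathbb E\big[F\cdot\#\{i:k_i=c\}\big].$$

Let $c\in I$. By $F\le1$, symmetry, and Lemma B.1, the left side is at least $\mathbb EF-\Pr(k_1>c)\ge\mathbb EF-16\theta$.

Now average over $c\in I$. The last term becomes $M\,\mathbb E[F\cdot\#\{i:k_i\in I\}]$. The count is at most $n$, and it vanishes unless $k\in I^n$ or $I$ splits $k$. Lemma B.1 finishes the proof. ∎

### B.2 Proof of Theorem 5.1

We have $|Y|=KL=W^8$. By Lemma B.1, the forcing rate is at most $\sum_i\Pr(l_i\in B)\le16n/M\le\varepsilon$.

Fix $q$, a policy $\pi$, and a maximizer $u$ of $q$. Put $g=\mathrm{Gap}_q(\pi)$ and

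$$G(k,l)=q(u)-\sum_aq(a)\prod_i\pi_i(a_i\mid k_i,l_i)\in[0,1].$$

We must bound $\mathbb EG$. Forcing gives $G=0$ on $I_u^n\times B^n$. If we choose one admissible deviation for each agent, the $n$ unilateral gains sum to at most $g$.

**Step 1: Blue tokens.** Let $p=\Pr(k\in I_u^n)$, so that $0<p\le16/M$. Define

$$F_1(l)=\mathbb E_k[G(k,l)\mid k\in I_u^n].$$

This function vanishes on $B^n$.

Fix $c\in B$. Let agent $i$ deviate by using its policy for $(k_i,l_i+1)$ whenever $k_i\in I_u$ and $l_i<c$. This is admissible: if $(k_i,l_i)$ is forcing, then $(k_i,l_i+1)$ forces the same action. Therefore

$$\sum_i\mathbb E\big[\mathbf 1\{k_i\in I_u,\ l_i<c\}\big(G(k,l)-G(k,l+e_i)\big)\big]\le g.$$

By independence of $k$ and $l$, the event $k\in I_u^n$ contributes $p\,\Delta_c(F_1)$. The event that $I_u$ splits $k$ contributes at least $-n\sigma_K$. All other $k$ contribute zero. So $p\,\Delta_c(F_1)\le g+n\sigma_K$.

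Apply Lemma B.2 to $F_1$ under $\mathcal D_L$, with $I=B$ and $\theta=1/M$. Multiplying by $p$ gives

$$\mathbb E\big[G\,\mathbf 1\{k\in I_u^n\}\big]\le\frac{16}M\Big(\frac{16}M+nM\sigma_L\Big)+L(g+n\sigma_K).\tag{4}$$

**Step 2: Red tokens.** Define $F_2(k)=\mathbb E_lG(k,l)$. Call a signal $(k_i,l_i)$ *exceptional* if $l_i\in B$ and $k_i$ is the largest value of one of the $N$ intervals. By Lemma B.1, an agent's signal is exceptional with probability at most $(16N/K)(16/M)$.

Fix $c\in I_u$. Let agent $i$ use its policy for $(k_i+1,l_i)$ whenever $k_i<c$ and its signal is not exceptional. This is admissible, because a forcing signal that is not exceptional stays in its own interval.

Without the exception, the gains would sum to $\Delta_c(F_2)$. The exception changes each gain by at most its probability. Hence

$$\Delta_c(F_2)\le g+\frac{256nN}{KM}.$$

Apply Lemma B.2 to $F_2$, with $I=I_u$ and $\theta=N/M$:

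$$\mathbb EG\le\frac{16N}M+nM\Big(\mathbb E\big[G\,\mathbf 1\{k\in I_u^n\}\big]+\sigma_K\Big)+Kg+\frac{256nN}M.\tag{5}$$

**Step 3: Combining the bounds.** Substituting (4) into (5) gives

$$\mathbb EG\le\frac{528nN}M+16n^2M\sigma_L+2n^2ML\sigma_K+(K+nML)\,g.$$

The first term is at most $\varepsilon/3$ by the choice of $M$. Next,

$$\sigma_L=L\sigma_K=\frac{46\sqrt n}{W},\qquad \frac WM\ge\frac{2208n^3}{\varepsilon}.$$

So the second and third terms are each at most $736n^{5/2}M/W\le\varepsilon/3$. Finally, $nML\le W^3\le K$. Thus $\mathbb EG\le\varepsilon+2W^6g$. ∎

### B.3 Proofs of Theorem 5.2 and Corollary 5.5

Let $g_i(s)\ge0$ be agent $i$'s best-response gain in the one-step game $Q^\pi(s,\cdot)$, at the policy that $\pi$ uses in state $s$. Put $g(s)=\sum_ig_i(s)$. By (1),

$$\max_aQ^\pi(s,a)-V^\pi(s)\le H\varepsilon+Cg(s).$$

The left side is the Bellman residual of $V^\pi$. The Bellman operator is a $\gamma$-contraction, so

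$$\|V^*-V^\pi\|_\infty\le H^2\varepsilon+HC\max_sg(s).\tag{6}$$

Let $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)\ge\mu(s)$. Let $\pi_i'$ play the one-step best response in every state. The performance difference identity and the policy gradient theorem [1, 18] give

$$\mathcal J(\pi_i',\pi_{-i})-\mathcal J(\pi)=\sum_sd^{(\pi_i',\pi_{-i})}(s)\,g_i(s),\qquad \langle\nabla_{\pi_i}\mathcal J(\pi),\pi_i'-\pi_i\rangle=\sum_sd^\pi(s)\,g_i(s).$$

Summing over $i$ shows that both $\mathrm{Gap}(\pi)$ and $\mathrm{Stat}(\pi)$ are at least $\mu_{\min}\max_sg(s)$. With (6), this proves Theorem 5.2.

For the corollary, fix a state $s$ and a free signal $y_i$ of positive probability. Stationarity of the loss gives, for every action $b$,

$$\mathbb E\Big[Q^\pi(s,a)-\sum_jQ_j(s,y_j,a_j)\,\Big|\,s,y_i,a_i=b\Big]=0.$$

Given $(s,y_i)$, the action $a_i$ is independent of $(y_{-i},a_{-i})$. So $Q_i(s,y_i,b)$ equals $\mathbb E[Q^\pi(s,b,a_{-i})\mid s,y_i]$ up to a term that does not depend on $b$. Its maximizers are therefore best responses, and $g_i(s)\le\xi H$. Now apply (6). ∎

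### B.4 Proof of Theorem 5.3

This part follows the standard analysis of projected policy gradient [1].

**The estimator.** Agents take turns in a fixed order, with $m$ episodes each. An episode for agent $i$ starts from $\mu$ and follows $\pi$ for $\tau$ steps, where $\Pr(\tau=t)=(1-\gamma)\gamma^t$. At the state $s$ reached, if its signal $y_i$ is free, agent $i$ plays a uniform action $b$. The episode then follows $\pi$. From step $\tau$ on, it stops with probability $1-\gamma$ after each step.

Let $R$ be the undiscounted reward collected from step $\tau$ on. The estimate is $H|\mathcal A_i|R$ in coordinate $(s,y_i,b)$ and zero elsewhere. It is zero if $y_i$ is forcing. Its mean in a free coordinate is

$$d^\pi(s)\Pr(y_i)\,\mathbb E[Q^\pi(s,b,a_{-i})\mid s,y_i],$$

which is the corresponding partial derivative of $\mathcal J$. Since $\mathbb ER^2\le2H^2$, the averaged estimate has error $e^t=\hat g^t-\nabla\mathcal J(\pi^t)$ satisfying

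$$\mathbb E\|e^t\|^2\le\zeta^2:=2nA^2H^4/m.$$

**Smoothness.** Move $\pi$ along a unit direction tangent to $\Pi$. At each state, the first and second derivatives of the joint action distribution have $\ell_1$ norms at most $\sqrt{nA}$ and $nA$. Differentiating the Bellman equation gives

$$\|V'\|_\infty\le H^2\sqrt{nA},\qquad \|V''\|_\infty\le H(nAH+2\gamma nAH^2)\le\beta.$$

So $\mathcal J$ is $\beta$-smooth on $\Pi$. The diameter of $\Pi$ is at most $D=\sqrt{2n|\mathcal S||Y|}$.

**Progress.** Let $x_t=\|\pi^{t+1}-\pi^t\|$. Optimality of the projection in (2), together with smoothness, gives

$$\mathcal J(\pi^{t+1})-\mathcal J(\pi^t)\ge\frac\beta2x_t^2-\|e^t\|x_t\ge\frac\beta4x_t^2-\frac{\|e^t\|^2}\beta,$$

$$\mathrm{Stat}(\pi^{t+1})\le D\big(2\beta x_t+\|e^t\|\big).$$

Since $0\le\mathcal J\le H$, the first inequality yields $\frac1T\sum_{t<T}\mathbb Ex_t^2\le4H/(\beta T)+4\zeta^2/\beta^2$. The second then yields

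$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Stat}(\pi^t)\le D\big(4\sqrt{\beta H/T}+5\zeta\big).$$

Substitute $D$, $\beta$, and $\zeta$, and apply Theorem 5.2. ∎

### B.5 Proof of Theorem 5.4

Let $\ell(s,a)=V^*(s)-Q^*(s,a)\ge0$. Since $Q^*\ge Q^\pi$, we have $\mathbb E\,\ell(s,\eta(s))\le V^*(s)-V^\pi(s)$.

Let $\tau_s$ be the first time that a trajectory of $\eta$ from $s_0$ visits $s$. Then

$$\mathbb E[V^*(s_0)-V^\eta(s_0)]=\mathbb E\sum_t\gamma^t\ell(s_t,\eta(s_t))\le H\sum_s\mathbb E\big[\gamma^{\tau_s}\ell(s,\eta(s))\big].$$

The time $\tau_s$ depends only on the transitions and on $\eta$ at other states, so it is independent of $\eta(s)$. The finite times $\tau_s$ are distinct, so $\sum_s\gamma^{\tau_s}\le H$. The bound follows. ∎

### B.6 Proof of Theorem 5.6

Every game $q=Q^\pi(s,\cdot)/H$ is an average of edge terms $q_{ij}(a_i,a_j)\in[0,1]$. It suffices to prove (1) for such games, with error $2\varepsilon+2\rho$. Let $u$ maximize $q$, and let $C$ be the largest constant among the blocks. A singleton block needs no signals and satisfies (1) with constant 1.

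For a block $U$, the outside actions $a_{-U}$ are independent of the signals and actions in $U$. The block therefore faces the game $q_U(b_U)=\mathbb E\,q(b_U,a_{-U})$. This game has value $J_q(\pi)$ under $\pi_U$, and the gaps of the blocks sum to $\mathrm{Gap}_q(\pi)$.

The range of $q_U$ has length at most the fraction of edges that meet $U$. These fractions sum to at most 2. Rescaling each $q_U$, applying Theorem 5.1, and summing gives

$$\sum_U\big(q_U(u_U)-J_q(\pi)\big)\le2\varepsilon+C\cdot\mathrm{Gap}_q(\pi).$$

Compare the left side with $q(u)-J_q(\pi)$, edge by edge. An uncut edge contributes equally to both. For a cut edge, the difference is

$$\frac{\mathbb Eq_{ij}(u_i,a_j)+\mathbb Eq_{ij}(a_i,u_j)-\mathbb Eq_{ij}(a_i,a_j)-q_{ij}(u_i,u_j)}{|\mathcal E|}\ge-\frac2{|\mathcal E|}.$$

So the left side is at least $q(u)-J_q(\pi)-2\rho$. ∎

### B.7 Proof of Theorem 5.7

Let $q(a)$ be the expected return of the joint deterministic policy $a$. The transformed task is the one-step game $q$ with the token scheme, and $\max q$ is the optimal decentralized value. The first claim is therefore Theorem 5.1.

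The proof of Theorem 5.3 applies with $\gamma=0$, because an episode's return lies in $[0,1]$ and has conditional mean $q(a)$. The last claim is the identity $J_q(\pi)=\mathbb E\,q(a)$. ∎

## Appendix C: Limitations and Discussions

**Size of the scheme.** The signal length is optimal only up to a constant factor. The number of signals lies between roughly $N/(nA)$ and $(n^4N/\varepsilon^2)^8$, and the best exponent is open. The present constants are far too large for direct use, and we report no experiments.

**Policy class.** The guarantees concern tabular policies. A restricted class inherits Theorem 5.1, with the gap measured within the class, if it is closed under the two families of deviations in Appendix B.2. We do not know whether compact neural classes have this property.

**Value decomposition.** Corollary 5.5 describes fixed points with exact on-policy targets. It does not assert that temporal-difference learning converges to them.
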